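# SHARP ESTIMATION IN SUP NORM WITH RANDOM DESIGN AND VANISHING NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a Hölder function on $[0,1]^d$ from $n$ observations with random design and Gaussian noise. The noise level is bounded, and may be zero or tend to zero at any speed. The design density is positive and Hölder. For every smoothness $s>0$, we find the optimal spatially dependent normalisation in sup norm, with its exact constant (a thin boundary layer is excluded when $d\ge2$). It is given by a nonconvex problem of optimal recovery. It is attained by an estimator which uses the parameters of the Hölder ball, but neither the design density nor the noise level. The classical formula holds if and only if the noise level is much larger than $(\log n/n)^{s/d}$. Without noise, when $s$ is an integer or $s\le2$, we show that a ball is a least favourable hole in the design, and we compute the constant in every dimension.

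## 1. Introduction

A random sample of a function is imperfect for two reasons: the values are noisy, and the points leave holes. Sharp results in nonparametric regression account for the noise only, while the theory of recovery from random points accounts for the holes only. We determine here how the two effects combine.

We observe
$$Y_i=f(X_i)+\sigma_n\xi_i,\qquad 1\le i\le n,\tag{1.1}$$
where the $X_i$ are i.i.d. with unknown density $\mu$ on $[0,1]^d$, and the $\xi_i$ are i.i.d. standard Gaussian and independent of the design. The unknown sequence $\sigma_n\ge0$ is only assumed to be bounded.

For $d=1$ and a fixed $\sigma>0$, Gaïffas (2007) identifies the optimal accuracy at $x$, over a Hölder ball and simultaneously for all $x$, as
$$P\Big(\frac{\log n}{n\mu(x)}\Big)^{s/(2s+1)},\tag{1.2}$$
where $P$ is the constant of Korostelev (1993) and Donoho (1994a). His explanation is that the model behaves near $x$ like a white noise model with $n\mu(x)$ observations. But $P$ vanishes with $\sigma$, and the error cannot. This raises the following question.

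*What is the sharp spatially dependent normalisation when nothing is assumed about the speed at which the noise vanishes?*

We show that both the constant and the dependence on $\mu$ change. The $L^2$ constraint which defines $P$ has to be replaced by one that saturates, and that reduces without noise to the volume of the support.

## 2. Results

Write $s=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. For a convex set $U$, let $\Sigma(s,L;U)$ be the set of $f\in C^k(U)$ such that
$$\|D^kf(x)-D^kf(y)\|\le L|x-y|^\alpha,\qquad x,y\in U.$$
Here $|\cdot|$ is the Euclidean norm, and $\|B\|:=\sup_{|v|=1}|B(v,\dots,v)|$ for a symmetric form $B$. We put $\Sigma(s,L):=\Sigma(s,L;[0,1]^d)$ and $\Sigma:=\{f\in\Sigma(s,L):\|f\|_\infty\le Q\}$, where $Q>0$. Cubes are closed, with sides parallel to the axes, and $|U|$ is the volume of $U$.

**Assumption D.** We have $\mu\in\Sigma(\nu,\varrho)$ and $\mu\ge q$, for some $\nu\in(0,1]$ and $\varrho,q>0$.

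For $\theta>0$, let
$$H_\theta(v):=1-e^{-v^2/(2\theta^2)},\qquad\text{and}\qquad H_0(v):=\mathbf 1_{v\ne0}.$$
With $\mathcal F:=\{\varphi\in\Sigma(s,1;\mathbb R^d):\varphi(0)=1\}$, we define
$$I(\theta):=\inf_{\varphi\in\mathcal F}\int H_\theta(\varphi),\qquad I_\infty:=\inf_{\varphi\in\mathcal F}\int\varphi^2,\qquad J(r,\sigma):=(r/L)^{d/s}I(\sigma/r).\tag{2.1}$$
By lemma 1 below, $0<I(\theta)<\infty$. For $a\ge1$, concavity of $1-e^{-t}$ gives $H_\theta(v)\le H_\theta(av)=H_{\theta/a}(v)\le a^2H_\theta(v)$. Hence
$$a^{d/s}J(r,\sigma)\le J(ar,\sigma)\le a^{2+d/s}J(r,\sigma).\tag{2.2}$$
In particular, $J(\cdot,\sigma)$ is an increasing bijection of $(0,\infty)$. Let
$$\lambda_n(\sigma):=\frac d{2s+d}\log\frac n{(\sigma\vee n^{-s/d})^2},\qquad\lambda_n:=\lambda_n(\sigma_n).$$
Given $\gamma\in(0,1]$, the normalisation $r_n(x)$ is the solution of
$$n\mu(x)\,J(r_n(x),\sigma_n)=\gamma\lambda_n.\tag{2.3}$$
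The main case is $\gamma=1$. Smaller values correspond to estimation on small cubes.

Let $w\ge0$ be a continuous nondecreasing loss function with at most polynomial growth. Put $D_n:=[0,1]$ if $d=1$, and $D_n:=[1/\log n,1-1/\log n]^d$ if $d\ge2$.

**Theorem 1** (Upper bound). *Let assumption D hold and let $\sigma_n\ge0$ be bounded. The estimator $\hat f_n$ of section 4, which depends only on $s,L,d$ and $\gamma$, satisfies*
$$\limsup_n\ \sup_{f\in\Sigma}\mathbb E_f\Big\{w\Big(\sup_{x\in U_n}\frac{|\hat f_n(x)-f(x)|}{r_n(x)}\Big)\Big\}\le w(1)$$
*for all cubes $U_n\subset D_n$ with $|U_n|\le e^{-(1-\gamma)\lambda_n}$. For $\gamma=1$, one can take $U_n=D_n$.*

**Theorem 2** (Lower bound). *Let assumption D hold and let $\sigma_n\ge0$ be bounded. If $U_n\subset[0,1]^d$ are cubes with $|U_n|\ge e^{-(1-\gamma+o(1))\lambda_n}$, then*
$$\liminf_n\ \inf_{\hat f_n}\ \sup_{f\in\Sigma}\mathbb E_f\Big\{w\Big(\sup_{x\in U_n}\frac{|\hat f_n(x)-f(x)|}{r_n(x)}\Big)\Big\}\ge w(1).$$
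*The infimum is over all estimators, including those which use $\mu$ and $\sigma_n$.*

Let $v_d$ be the volume of the unit ball. We compare $r_n$ with the white noise formula and with the noiseless one:
$$r_n^W(x):=L^{\frac d{2s+d}}\Big(\frac{2\sigma_n^2\gamma\lambda_n}{I_\infty\,n\mu(x)}\Big)^{\frac s{2s+d}},\qquad r_n^0(x):=\kappa_{s,d}\,L\Big(\frac{\gamma\log n}{v_d\,n\mu(x)}\Big)^{s/d},$$
where $\kappa_{s,d}:=(v_d/I(0))^{s/d}$. For $d=\gamma=1$ and fixed $\sigma>0$, $r_n^W$ is equivalent to (1.2). The critical noise level is
$$\tau_n:=(\log n/n)^{s/d}.$$

**Proposition 1.** *Under the same assumptions, $r_n^W/r_n\to1$ uniformly if and only if $\sigma_n/\tau_n\to\infty$, and $r_n^0/r_n\to1$ uniformly if and only if $\sigma_n/\tau_n\to0$. If $\sigma_n\asymp\tau_n$, both ratios eventually stay below a constant smaller than $1$.*

The constant $\kappa_{s,d}$ comes from a shape optimisation problem in $\mathbb R^d$. Among the functions $g\in\Sigma(s,1;\mathbb R)$ supported in $[-1,1]$, let $\beta_s$ be the largest value of $g(0)$, and $\beta_s^*$ the largest value of $\|g\|_\infty$.

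**Theorem 3** (The noiseless constant). *For all $s$ and $d$, we have $\beta_s\le\kappa_{s,d}\le\beta_s^*$. If $s\le2$ or $s$ is an integer, these numbers coincide, and $I(0)$ is attained by a radial function whose support is a ball. In every dimension,*
$$\kappa_{s,d}=\begin{cases}1&\text{if }0<s\le1,\\[3pt] \dfrac1s\big(1+2^{(2-s)/(s-1)}\big)^{1-s}&\text{if }1<s\le2,\\[8pt] \dfrac1{s!}\Big(1+2\displaystyle\sum_{1\le j\le s/2}(-1)^j\cos^s\dfrac{j\pi}{s+1}\Big)&\text{if }s\text{ is an integer}.\end{cases}$$

For instance, $\kappa_{2,d}=1/4$ and $\kappa_{3,d}=(2-\sqrt2)/12$.

## 3. Discussion

**Literature.** Exact sup norm constants go back to Korostelev (1993) and Donoho (1994a). Random design was treated by Bertin (2004) for $s\le1$. Gaïffas (2007) introduced the criterion used in theorems 1 and 2, including its localisation to small intervals. These regression results concern a fixed noise level.

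DeVore et al. (2025) obtain rates which track a vanishing noise level for regular grids. Peng and Yang (2026) obtain such rates for random design, $s\le1$ and an integrated loss. Without noise, the order $\tau_n$ for random points is known, see Krieg and Sonnleitner (2024). For $s\le1$, the noiseless problem is that of the largest empty ball, whose asymptotics are also known, see Janson (1987), Reznikov and Saff (2016) and Penrose (2023). We know of no earlier exact constant when $\sigma_n\asymp\tau_n$, nor without noise when $s>1$.

**Optimal recovery.** The proofs use the following properties of (2.1). It is essential that (ii) and (iii) hold uniformly in $\theta$.

**Lemma 1.**

(i) *The function $(1+2\theta^2)I(\theta)$ extends to a positive continuous function on $[0,\infty]$, equal to $I_\infty$ at infinity. For $0<\theta<\infty$, we have $I(\theta)<I(0)$ and $2\theta^2I(\theta)<I_\infty$.*

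(ii) *For $\varepsilon\in(0,1)$, there are an integer $N=N(\varepsilon)$ and functions $\psi_1,\dots,\psi_N\ge0$ on $[-N,N]^d$ with two properties. First, $\int H_\theta(\psi_j)\ge(1-\varepsilon)I(\theta)$ for all $j$ and all $\theta\ge0$. Second, every $\varphi\in\Sigma(s,1;[-N,N]^d)$ with $\varphi(0)=1$ satisfies $|\varphi|\ge\psi_j$ for some $j$.*

(iii) *For $\varepsilon\in(0,1)$, there is $T$ such that, for every $\theta\ge0$, some $\varphi\in\mathcal F$ supported in $\{|x|\le T\}$ satisfies $\int H_\theta(\varphi)\le(1+\varepsilon)I(\theta)$.*

For $s\le1$, every $\varphi\in\mathcal F$ satisfies $|\varphi(x)|\ge(1-|x|^s)_+$, so this cone is extremal for all $\theta$. If $s=d=1$ and $\Phi$ is the standard normal distribution function, we get
$$I(\theta)=2-\theta\sqrt{2\pi}\,\big(2\Phi(1/\theta)-1\big).$$

**About theorem 1.** Equation (2.3) has an informal explanation. Given the design, two bumps $\pm\varphi$ located near $x$ are confused with probability about $\exp(-\sum_i\varphi(X_i)^2/(2\sigma^2))$. The mean of this quantity is about $\exp(-n\mu(x)\int H_\sigma(\varphi))$, and there is room for about $e^{\gamma\lambda_n}$ bumps. The white noise formula takes the mean inside the exponential. It thereby misses the rare places where the design is thin.

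The role of Hellinger affinities in the estimation of one linear functional is classical, see Donoho and Liu (1991) and Juditsky and Nemirovski (2009).

When $\sigma_n=0$, the exceptional events in our proof are contained in events which depend only on the design and satisfy the same bounds. The supremum over $f$ can then be placed inside the expectation, as is customary in approximation theory.

**About theorem 2.** Take $d=1$, a fixed $\sigma>0$ and $\gamma=1-\varepsilon$. The factor $1-\varepsilon$ in the lower bound of Gaïffas (2007) is then improved to $(1-\varepsilon)^{s/(2s+1)}$. Theorem 1 shows that this value is attained on intervals of length $e^{-\varepsilon\lambda_n}$.

**Limitations.** The boundary cannot be included in general. Already for uniform design and $d\ge3$, the covering radius of the cube is governed by its edges (Reznikov and Saff, 2016). For noninteger $s>2$, we do not compute $\kappa_{s,d}$. We do not consider adaptation to $s$ and $L$.

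## 4. Construction of an estimator

We first estimate the accuracy that can be reached at each point. We then compute, on a grid, linear weights tuned to this accuracy, and we interpolate.

**A linear rule with prescribed accuracy.** Write $\varphi(X):=(\varphi(X_i))_{i\le n}$. For $z\in[0,1]^d$ and $\rho>0$, let
$$\Delta=\Delta(z,\rho):=\inf\{|\varphi(X)|:\varphi\in\Sigma(s,L),\ \varphi(z)=\rho\}.$$
If $\Delta>0$, there is $u\in\mathbb R^n$ such that
$$\sup_{\varphi\in\Sigma(s,L)}|\varphi(z)-\langle u,\varphi(X)\rangle|+\Delta|u|\le\rho.\tag{4.1}$$
This is the duality of Micchelli and Rivlin (1977) and Donoho (1994b), and we recall the argument. The convex set
$$\{(\varphi(X)+e,\varphi(z)):\varphi\in\Sigma(s,L),\ |e|<\Delta\}$$
does not contain $(0,\rho)$. So some $(a,b)\ne0$ satisfies $\langle a,y\rangle+bt\le b\rho$ at all of its points $(y,t)$. Taking $\varphi=0$ gives $|a|\Delta\le b\rho$, hence $b>0$. By symmetry of the set, $u=-a/b$ satisfies (4.1).

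We take the solution $u$ of least norm, or $u=0$ if $\Delta=0$, and we put $S(z,\rho):=\sum_iu_iY_i$.

**Choice of the accuracy.** Let $\varepsilon=\varepsilon_n\le2^{-k}$ be a power of $2$. We let it tend to $0$ so slowly that $1/\varepsilon$ and $N=N(\varepsilon)$ are at most $\log\log n$ for large $n$. This choice depends only on $s$ and $d$.

Let $\hat\mu$ be the histogram of the design on $\lceil\log n\rceil^d$ equal cubes, divided by $1+\varepsilon$. Next, divide $[0,1]^d$ into $m^d$ equal cubes, with $m:=\lceil(n/\sqrt{\log n})^{1/d}\rceil$. Fit a polynomial of degree at most $k$ to the data in each cube by least squares, and let $\mathrm{RSS}$ be the total residual sum of squares. Put
$$\hat\sigma:=(1+\varepsilon)(\mathrm{RSS}/n)^{1/2}+\varepsilon\tau_n.$$
We define $\hat r(x)$ by
$$n\hat\mu(x)J(\hat r(x),\hat\sigma)=(1+4\varepsilon)\gamma\lambda_n(\hat\sigma).$$
Let $\hat\rho(x)$ be the smallest element of $\mathcal R:=\{(1+\varepsilon)^j:j\in\mathbb Z\}$ which is at least $\hat r(x)$. Let $\hat h$ be the largest power of $2$ not exceeding $(\hat\rho(0)/L)^{1/s}$. If $\hat\mu$ vanishes somewhere, if $\lambda_n(\hat\sigma)\le0$, or if $\hat h>1$, we set $\hat f_n:=0$.

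**The estimator.** At a point $z$ of the grid $\varepsilon\hat h\,\mathbb Z^d\cap[0,1]^d$, let $\tilde f(z)$ be the projection of $S(z,\hat\rho(z))$ on the interval with centre $S(z,\hat\rho(z)\log n)$ and radius $\hat\rho(z)\log n$. The projection only serves to control unbounded losses.

Divide $[0,1]^d$ into cubes $V$ of side $\hat h$. Let $p_V$ be the least squares polynomial of degree at most $k$ fitted to $\tilde f$ on $V\cap2^{-k}\hat h\,\mathbb Z^d$. For $x\in V$, let $z$ be the nearest grid point in $V$, ties being broken by a fixed rule. Then $\hat f_n(x)$ is
$$\tilde f(z)+p_V(x)-p_V(z),\tag{4.2}$$
truncated to $[-n,n]$.

## 5. Proof of theorem 1

We write $\sigma=\sigma_n$. Positive constants $c,C$, and the symbols $O$, $o$ and $\asymp$, are uniform in $x$ and in $f\in\Sigma$. A probability is called *negligible* if it is $O(n^{-K})$ for every $K$.

Let $h_n:=(r_n(0)/L)^{1/s}$. We have $\lambda_n\asymp\log n$, and $I(\theta)\asymp1\wedge\theta^{-2}$ by lemma 1. Therefore (2.3) gives
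$$r_n(x)\asymp h_n^s\asymp\tau_n\vee\Big(\frac{\sigma^2\log n}n\Big)^{\frac s{2s+d}},\qquad ce^{-\lambda_n}\le h_n^d\le Ce^{-\lambda_n}\log n.\tag{5.1}$$

**Step 1: the estimated accuracy.** Let $\mathcal A_n$ be the event
$$\frac{\mu}{1+2\varepsilon}\le\hat\mu\le\mu,\qquad\sigma\le\hat\sigma\le(1+2\varepsilon)\sigma+2\varepsilon\tau_n.$$
We claim that its complement has negligible probability. By assumption D and Bernstein's inequality, the histogram equals $\mu\,(1+O((\log n)^{-\nu}))$, except with negligible probability.

Next, $\mathrm{RSS}=|\Pi(f(X)+\sigma\xi)|^2$, where $\Pi$ is an orthogonal projection which depends only on the design and has rank $n-O(n/\sqrt{\log n})$. Taylor's formula gives
$$|\Pi f(X)|/\sqrt n\le Cm^{-s}=o(\varepsilon\tau_n).$$
By concentration of the chi-square law, $|\Pi\xi|/\sqrt n=1+O((\log n)^{-1/2})$, except with negligible probability. Since $\varepsilon\ge1/\log\log n$, the claim follows.

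On $\mathcal A_n$, for large $n$ and all $x$, we have
$$n\mu(x)J(\hat\rho(x),\sigma)\ge(1+3\varepsilon)\gamma\lambda_n,\qquad r_n(x)\le\hat\rho(x)\le(1+o(1))r_n(x).\tag{5.2}$$
Indeed, $\lambda_n(\hat\sigma)=\lambda_n+O(\log\log n)$ on $\mathcal A_n$, and $J$ is nonincreasing in $\sigma$. This proves the first inequality, even with $\hat r$ in place of $\hat\rho$. Hence $\hat r\ge r_n\ge c\tau_n$.

The numbers $\theta=\sigma/\hat r(x)$ and $\hat\theta=\hat\sigma/\hat r(x)$ thus satisfy $0\le\hat\theta-\theta\le C\varepsilon(1+\theta)$. By lemma 1(i) and compactness of $[0,\infty]$, $I(\hat\theta)/I(\theta)\to1$ uniformly. So $J(\hat r,\sigma)\le(1+o(1))J(r_n,\sigma)$, and (2.2) gives the last inequality in (5.2).

**Step 2: errors on the grid.** The next lemma is proved at the end of the section.

**Lemma 2.** *Let $z\in[0,1]^d$ and $\rho>0$ be deterministic, with $h:=(\rho/L)^{1/s}\le1$. For $f\in\Sigma(s,L)$,*
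$$\mathbb P_f\{|S(z,\rho)-f(z)|>\rho\}\le Ce^{-cnJ(\rho,\sigma)}.\tag{5.3}$$
*If $z+[-Nh,Nh]^d\subset[0,1]^d$, and $\mu_-$ is the minimum of $\mu$ on this cube, then*
$$\mathbb P_f\{|S(z,\rho)-f(z)|>\rho\}\le Ne^{-(1-\varepsilon)n\mu_-J(\rho,\sigma)}.\tag{5.4}$$

Let $h_*$ be the largest power of $2$ not exceeding $h_n$. On $\mathcal A_n$, we have $h_*\le\hat h\le Ch_n$. The grid of the estimator is then contained in the deterministic grid $G_n:=\varepsilon h_*\mathbb Z^d\cap[0,1]^d$. By (5.2), $\hat\rho(z)$ belongs to the deterministic set
$$\mathcal R_z:=\{\rho\in\mathcal R:\rho\le2r_n(z),\ n\mu(z)J(\rho,\sigma)\ge(1+3\varepsilon)\gamma\lambda_n\},$$
which has $O(1/\varepsilon)$ elements.

Let $\mathcal B_n$ be the event that $|S(z,\rho\log n)-f(z)|\le\rho\log n$ for all $z\in G_n$ and $\rho\in\mathcal R_z$. By (2.2), $nJ(\rho\log n,\sigma)\ge c(\log n)^{1+d/s}$. There are polynomially many pairs $(z,\rho)$, so (5.3) shows that $\mathcal B_n^c$ has negligible probability.

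Let $G_n'$ consist of the points of $G_n$ within distance $Ch_n$ of $U_n$. We take $C$ so large that, on $\mathcal A_n$, it contains the grid points of every cube $V$ which meets $U_n$. By (5.1),
$$\#G_n'\le C\varepsilon^{-d}(1+|U_n|h_n^{-d})\le C\varepsilon^{-d}e^{\gamma\lambda_n}.$$
Let $\mathcal C_n$ be the event that $|S(z,\rho)-f(z)|\le\rho$ for all $z\in G_n'$ and $\rho\in\mathcal R_z$.

Whenever (5.4) applies to such a pair, $\mu_-\ge(1-o(\varepsilon))\mu(z)$, so its right side is at most $Ne^{-(1+\varepsilon)\gamma\lambda_n}$. If $d\ge2$, it applies to every pair, because $Nh_n=o(1/\log n)$. If $d=1$, there are $O(N/\varepsilon)$ exceptional points $z$, for which we use (5.3). Therefore
$$\mathbb P_f(\mathcal C_n^c)\le CN\varepsilon^{-d-1}\big(e^{-\varepsilon\gamma\lambda_n}+e^{-c\lambda_n}\big)=O\big((\log n)^{-K}\big)\quad\text{for every }K.\tag{5.5}$$

On $\mathcal A_n\cap\mathcal B_n$, the interval which defines $\tilde f(z)$ contains $f(z)$. So on this event,
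$$|\tilde f(z)-f(z)|\le\min\big\{|S(z,\hat\rho(z))-f(z)|,\ 2\hat\rho(z)\log n\big\}.\tag{5.6}$$

**Step 3: between the grid points.** Take $x$, $z$ and $V$ as in (4.2). Let $E_V$ be the maximum of $|\tilde f-f|$ over the grid points of $V$, and let $p$ be the Taylor polynomial of degree $k$ of $f$ at $z$. Then $|f-p|\le C\hat h^s$ on $V$, and $|f(x)-p(x)|\le C(\varepsilon\hat h)^s$.

The least squares fit reproduces $p$. It uses a fixed configuration of points, up to scaling, which determines polynomials of degree $k$. Hence $\sup_V|p_V-p|\le C(E_V+\hat h^s)$. By equivalence of norms on polynomials, $|\nabla(p_V-p)|\le C(E_V+\hat h^s)/\hat h$ on $V$. Since $|x-z|\le C\varepsilon\hat h$, we obtain for $n\ge Q$
$$|\hat f_n(x)-f(x)|\le|\tilde f(z)-f(z)|+C\varepsilon^{s\wedge1}(E_V+\hat h^s).\tag{5.7}$$

**Step 4: conclusion.** Let $\mathcal E_n:=\sup_{U_n}|\hat f_n-f|/r_n$. By (2.2) and continuity of $\mu$, $r_n(z)/r_n(x)\to1$ uniformly for $|x-z|\le Ch_n$. Combining (5.2), (5.6) and (5.7), we get:

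- $\mathcal E_n\le1+o(1)$ on $\mathcal A_n\cap\mathcal B_n\cap\mathcal C_n$;
- $\mathcal E_n\le C\log n$ on $\mathcal A_n\cap\mathcal B_n$;
- $\mathcal E_n\le Cn/\tau_n$ always, by the truncation.

The complement of $\mathcal A_n\cap\mathcal B_n$ has negligible probability. The theorem follows from (5.5), since $w$ is continuous and grows at most polynomially. ∎

**Proof of lemma 2.** If $\Delta>0$, (4.1) shows that an error larger than $\rho$ requires $\sigma|\langle u,\xi\rangle|>\Delta|u|$. Since $\mathbb P\{|\xi_1|>t\}\le e^{-t^2/2}$, the conditional probability of such an error, given the design, is at most $1-H_\sigma(\Delta)$. This bound also holds if $\Delta=0$ or $\sigma=0$.

If $\varphi\in\Sigma(s,L)$ and $\varphi(z)=\rho$, then $\varphi(z+h\,\cdot)/\rho$ has Hölder constant $1$ and equals $1$ at the origin. In the setting of (5.4), extend the $\psi_j$ of lemma 1(ii) by zero. Then
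$$\Delta^2\ge\min_j\sum_i\rho^2\psi_j\big((X_i-z)/h\big)^2,$$
and therefore
$$1-H_\sigma(\Delta)\le\sum_{j=1}^N\prod_{i=1}^n\Big(1-H_{\sigma/\rho}\big(\psi_j((X_i-z)/h)\big)\Big).$$
The factors in each product are independent, with mean at most $1-(1-\varepsilon)\mu_-h^dI(\sigma/\rho)$. This proves (5.4).

For (5.3), choose a cube of side $h/A$ in $[0,1]^d$ which contains $z$, where $A$ and $M$ come from lemma 3 below. That lemma allows us to repeat the argument with $M^d$ functions $\psi_j$, each equal to $A^{-s}$ on a cube of side $1/(AM)$ and to $0$ elsewhere. They satisfy $\int H_\theta(\psi_j)\ge cH_\theta(1)\ge cI(\theta)$, and $\mu\ge q$. ∎

We measure the derivatives of $\varphi$ at $x$ by
$$t_\varphi(x):=\max_{0\le j\le k}\|D^j\varphi(x)\|^{1/(s-j)}.$$

**Lemma 3.** *There are $A\ge1$ and an integer $M$, depending only on $s$ and $d$, with the following property. Let $U$ be a cube of side $\ell$, let $\varphi\in\Sigma(s,1;U)$, and suppose that $t_\varphi(x)\ge A\ell$ for some $x\in U$. Then $|\varphi|\ge\ell^s$ on one of the $M^d$ equal subcubes of $U$.*

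*Proof.* Replacing $\varphi$ by $\ell^{-s}\varphi(\ell\,\cdot)$, we may assume $\ell=1$. Let $p$ be the Taylor polynomial of $\varphi$ at $x$. By equivalence of norms, $\sup_U|p|\ge cA^\alpha$ and $\sup_U|\nabla p|\le C\sup_U|p|$. For $M$ large enough, $|p|\ge cA^\alpha/2$ on a subcube containing a maximum point of $|p|$. Since $|\varphi-p|\le d^{s/2}$ on $U$, it suffices to take $A$ large. ∎

**Proof of lemma 1.** Put $\bar H_\theta:=H_\theta/H_\theta(1)$ and $\bar I(\theta):=I(\theta)/H_\theta(1)$. At infinity, put $\bar H_\infty(v):=v^2$ and $\bar I(\infty):=I_\infty$.

A sufficiently dilated smooth bump with values in $[0,1]$ belongs to $\mathcal F$. So $\bar I\le C_0$ on $[0,\infty]$, for some constant $C_0$. Lemma 3 with $\ell=1/A$ gives $\bar I\ge(AM)^{-d}A^{-2s}$.

Fix $\ell_0\ge2^{1/s}$ with $(\ell_0/M)^d>2C_0$. If $U$ is a cube of side $\ell_0$, $x\in U$ and $\varphi\in\Sigma(s,1;U)$, lemma 3 gives
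$$t_\varphi(x)\ge A\ell_0\ \Longrightarrow\ |\varphi|\ge2\text{ on one of the }M^d\text{ subcubes of }U,\text{ of volume }>2C_0.\tag{5.8}$$

We first prove a semicontinuity property. Suppose that $\theta_m\to\theta\in[0,\infty]$, and that $\varphi_m\in\Sigma(s,1;[-m,m]^d)$ with $\varphi_m(0)=1$. Then
$$\liminf_m\int_{[-m,m]^d}\bar H_{\theta_m}\big((|\varphi_m|-1/m)_+\big)\ge\bar I(\theta).\tag{5.9}$$
We may pass to a subsequence attaining the lower limit, and assume that the integrals are below $2C_0$. By (5.8), $t_{\varphi_m}(0)$ is then bounded. By the Arzelà–Ascoli theorem, a further subsequence converges locally in $C^k$ to some $\varphi\in\mathcal F$. Wherever $\varphi\ne0$, the integrand converges to $\bar H_\theta(\varphi)$. Fatou's lemma gives (5.9).

(i) By (5.9), $\bar I$ is lower semicontinuous. It is continuous on $(0,\infty)$ by (2.2). It is upper semicontinuous at $0$ and at $\infty$, since $I(\theta)\le I(0)$ and $2\theta^2I(\theta)\le I_\infty$. This proves the first assertion.

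Now let $0<\theta<\infty$. By (5.8), near minimisers for $I(0)$ are bounded by $B:=(A\ell_0)^s$. Hence $I(\theta)\le H_\theta(B)I(0)<I(0)$. Moreover, $v^2-2\theta^2H_\theta(v)$ is positive and increasing for $v>0$. By lemma 3, $\int(\varphi^2-2\theta^2H_\theta(\varphi))$ is thus bounded away from $0$ on $\mathcal F$. This gives $2\theta^2I(\theta)<I_\infty$.

(ii) By (5.9), continuity of $\bar I$ and compactness of $[0,\infty]$, there is $m\ge\ell_0$ such that
$$\int_{[-m,m]^d}H_\theta\big((|\varphi|-1/m)_+\big)\ge(1-\varepsilon)I(\theta)$$
for all $\theta$ and all $\varphi\in\Sigma(s,1;[-m,m]^d)$ with $\varphi(0)=1$.

Those $\varphi$ which also satisfy $t_\varphi(0)\le A\ell_0$ form a compact set for the sup norm. Take a finite $1/m$-net $(\varphi_j)$ in this set, and put $\psi_j:=(|\varphi_j|-1/m)_+$. By (5.8), the remaining $\varphi$ are handled by adding to the list the indicators of the $M^d$ subcubes of $[0,\ell_0]^d$. Finally, take $N\ge m$ at least equal to the length of the list, extend the functions by zero, and repeat some if necessary.

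(iii) Choose $\varphi\in\mathcal F$ with $\int H_\theta(\varphi)\le(1+\varepsilon/2)I(\theta)$. By (5.8), its derivatives of orders $0,\dots,k$ are bounded on $\mathbb R^d$, independently of $\theta$. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1=\chi(0)$. By Leibniz's formula,
$$\chi(\cdot/R)\,\varphi\in\Sigma(s,1+CR^{-\alpha};\mathbb R^d),\qquad R\ge1.$$
A dilation by $a:=(1+CR^{-\alpha})^{1/s}$ brings this function back into $\mathcal F$. The resulting integral is at most $a^d\int H_\theta(\varphi)$. It suffices to take $R$ large and $T=aR$. ∎

## 6. Proof of theorem 2

We use disjoint bumps with random signs, as in Korostelev (1993) and Gaïffas (2007). The information carried by a bump can no longer be replaced by its mean, so we average the testing error over the design instead.

Fix $\delta\in(0,1)$. In this section, $\varepsilon>0$ is a fixed number such that
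$$(1+\varepsilon)^4(1-\delta)^{d/s}\le1-\varepsilon.$$
Take $T$ from lemma 1(iii), and put $h^*:=\max_x(r_n(x)/L)^{1/s}$. Choose points $x_1,\dots,x_K\in U_n$ at mutual distances at least $(2+2^{1/\alpha})Th^*$, and at distance at least $Th^*$ from the boundary of $U_n$. By (5.1), this is possible with $K\ge e^{(\gamma-o(1))\lambda_n}$.

Let $\rho_j:=(1-\delta)r_n(x_j)$ and $h_j:=(\rho_j/L)^{1/s}$. Let $\varphi_j$ be given by lemma 1(iii) for $\theta=\sigma/\rho_j$. We define
$$f_j(x):=\rho_j\varphi_j\Big(\frac{x-x_j}{h_j}\Big),\qquad f_\omega:=\sum_j\omega_jf_j,\qquad\omega\in\{-1,1\}^K.$$
Each $f_j$ belongs to $\Sigma(s,L;\mathbb R^d)$ and satisfies $\|D^kf_j\|\le L(Th^*)^\alpha$. Distinct supports are at distance at least $2^{1/\alpha}Th^*$, so $f_\omega\in\Sigma(s,L)$. Also $\|f_\omega\|_\infty\le L(Th^*)^s\to0$, so $f_\omega\in\Sigma$ for large $n$.

Let $\omega$ be uniformly distributed. If an estimator satisfies $\sup_{U_n}|\hat f_n-f_\omega|/r_n<1-\delta$, the signs of the $\hat f_n(x_j)$ recover $\omega$. Given the design, the testing problems for the $\omega_j$ are independent. The largest conditional probability of recovering $\omega$ is therefore
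$$\prod_j\big(1-\Phi(-u_j)\big),\qquad u_j:=|f_j(X)|/\sigma.$$
If $\sigma=0$, we read $u_j=0$ when $f_j(X)=0$, and $u_j=\infty$ otherwise.

Extend the design to an infinite i.i.d. sequence, and let $n'$ be an independent Poisson variable with mean $(1+\varepsilon)n$. Define $u_j'$ like $u_j$, using the first $n'$ points. The $u_j'$ are independent, and $u_j'\ge u_j$ when $n'\ge n$. Hence the probability of recovering $\omega$ is at most
$$\mathbb P\{n'<n\}+\exp\Big(-\sum_j\mathbb E\,\Phi(-u_j')\Big).\tag{6.1}$$

There is $c_\varepsilon>0$ such that $\Phi(-u)\ge c_\varepsilon e^{-(1+\varepsilon)u^2/2}$ on $[0,\infty]$. The Laplace functional of a Poisson process gives, for large $n$,
$$\begin{aligned}-\log\mathbb E\,e^{-(1+\varepsilon)(u_j')^2/2}&=(1+\varepsilon)n\int H_\sigma\big(\sqrt{1+\varepsilon}\,f_j\big)\,\mu\\&\le(1+\varepsilon)^4\,n\mu(x_j)J(\rho_j,\sigma)\\&\le(1-\varepsilon)\gamma\lambda_n.\end{aligned}$$
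The first inequality uses $H_\sigma(av)\le a^2H_\sigma(v)$, continuity of $\mu$ and lemma 1(iii). The second uses (2.2) and (2.3).

The sum in (6.1) is thus at least $c_\varepsilon e^{(\varepsilon\gamma-o(1))\lambda_n}$, and (6.1) tends to $0$. The minimax risk is therefore at least $(1-o(1))\,w(1-\delta)$. We conclude by letting $\delta\to0$. ∎

## 7. Proof of proposition 1

Put $\theta:=\sigma_n/r_n(x)$. The definitions give
$$\Big(\frac{r_n^W}{r_n}\Big)^{2+d/s}=\frac{2\theta^2I(\theta)}{I_\infty},\qquad\Big(\frac{r_n^0}{r_n}\Big)^{d/s}=\frac{\log n}{\lambda_n}\,\frac{I(\theta)}{I(0)}.$$
By (5.1),
$$\theta\asymp\min\big\{\sigma_n/\tau_n,\ (\sigma_n/\tau_n)^{d/(2s+d)}\big\}.$$
Along a subsequence where $\sigma_n/\tau_n$ is bounded, we have $\lambda_n\sim\log n$. Along a subsequence where it tends to infinity, $r_n^0/r_n\to0$ by (5.1). All the assertions now follow from lemma 1(i). ∎

## 8. Proof of theorem 3

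We restrict functions to lines to prove one inequality, and we rotate a function of one variable to prove the other. The second operation does not increase the Hölder constant.

**Lemma 4.** *If $g\in\Sigma(s,1;\mathbb R)$ is even, then $G(x):=g(|x|)$ belongs to $\Sigma(s,1;\mathbb R^d)$.*

Rodomanov and Nesterov (2020) study this question for powers of $|x|$. The positivity behind our proof is, for even orders, a case of the trace inequalities of Heinävaara (2025). We give a direct argument at the end of the section.

**Step 1: the two bounds.** By compactness and symmetrisation, $\beta_s$ is attained by an even function $g$. By lemma 4, the function $\beta_s^{-1}g(\beta_s^{1/s}|x|)$ belongs to $\mathcal F$. It is supported in a ball of radius $\beta_s^{-1/s}$, so
$$I(0)\le v_d\,\beta_s^{-d/s}.$$

Conversely, let $\varphi\in\mathcal F$. For a unit vector $e$, let $a(e)\in(0,\infty]$ be the first $t>0$ at which $t\mapsto\varphi(te)$ vanishes together with its first $k$ derivatives. The zeros of this function in $(0,a(e))$ are isolated, so
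$$\int_0^\infty\mathbf 1_{\varphi(te)\ne0}\,t^{d-1}dt\ge a(e)^d/d.$$
If $a(e)$ and $a(-e)$ are finite, the restriction of $t\mapsto\varphi(te)$ to $[-a(-e),a(e)]$, extended by zero, belongs to $\Sigma(s,1;\mathbb R)$. By scaling,
$$1\le\beta_s^*\Big(\frac{a(e)+a(-e)}2\Big)^s.$$
By convexity, $(a(e)^d+a(-e)^d)/2\ge(\beta_s^*)^{-d/s}$, and this also holds if one of the two terms is infinite. Integration over the sphere gives $I(0)\ge v_d(\beta_s^*)^{-d/s}$.

We have proved that $\beta_s\le\kappa_{s,d}\le\beta_s^*$. When $\beta_s=\beta_s^*$, the radial function above is extremal. It remains to compute these two numbers. In each case below, the extremal $g$ is positive on $(-1,1)$.

**Step 2: the case $s\le2$.** For $s\le1$, we have $|g(t)|\le(1-|t|)_+^s$, and this bound is itself admissible. So $\beta_s=\beta_s^*=1$.

Let $s=1+\alpha$, let $g$ be admissible, and let $|t|<1$. With $a=1+t$ and $b=1-t$,
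$$g(t)=\frac{ab}2\int_0^1\big(g'(t-au)-g'(t+bu)\big)\,du.$$
The integrand is at most $(2u)^\alpha$ in absolute value. Since $g'(\pm1)=0$, it is also at most $(a^\alpha+b^\alpha)(1-u)^\alpha\le2(1-u)^\alpha$. As $ab\le1$,
$$\beta_s^*\le\int_0^1\min\{2^{\alpha-1}u^\alpha,(1-u)^\alpha\}\,du=\frac1s\big(1+2^{1/\alpha-1}\big)^{-\alpha}.$$
Equality is attained at $t=0$ by the compactly supported function with
$$g'(u)=-\operatorname{sign}(u)\min\{2^{\alpha-1}|u|^\alpha,(1-|u|)_+^\alpha\}.$$
This derivative has Hölder constant at most $1$ on each half-line. The same bound holds across the origin, because $2^{\alpha-1}(u^\alpha+v^\alpha)\le(u+v)^\alpha$ for $u,v\ge0$.

**Step 3: integer $s\ge2$.** We use the perfect B-spline (see Schoenberg, 1971) and a classical count of zeros. Let $t_j:=\cos(j\pi/(s+1))$. On $[-1,1]$, put
$$B(t):=\frac1{s!}\Big((1-t)^s+2\sum_{j=1}^s(-1)^j(t_j-t)_+^s\Big).$$
Up to sign, $B^{(s)}$ is the sign of the Chebyshev polynomial of the second kind of degree $s$. It is classical that this function is orthogonal on $[-1,1]$ to all polynomials of degree less than $s$. Thus $B,\dots,B^{(s-1)}$ vanish at $-1$ as well as at $1$. Extended by zero, $B$ is admissible. It is even, since $B^{(s)}$ has the parity of $s$.

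Let $g$ be admissible, let $|a|<1$, and put $F:=B-ag$. Then $F^{(s-1)}$ is strictly monotone on each of the $s+1$ intervals $[t_{j+1},t_j]$. So it has at most $s+1$ zeros in $[-1,1]$. If $F$ had a zero in $(-1,1)$, Rolle's theorem and the zeros at $\pm1$ would give $s+2$ zeros of $F^{(s-1)}$. Hence $F$ has no such zero, for any $|a|<1$. It follows that $B>0$ and $|g|\le B$ on $(-1,1)$.

The same count shows that $B'$ has only one zero in $(-1,1)$, which must be $0$. Therefore $\beta_s=\beta_s^*=B(0)$, which is the stated value. ∎

**Proof of lemma 4.** We first show that, for an even polynomial $g$, an integer $m\ge0$ and $R>0$,
$$\sup_{|x|\le R}\|D^mG(x)\|\le\sup_{|t|\le R}|g^{(m)}(t)|.\tag{8.1}$$
This is clear for $m\le1$, so let $m\ge2$. Consider the polynomials
$$F(t,b):=g\big(\sqrt{t^2+2b}\big),\qquad W:=\partial_t^mF.$$
For a unit vector $v$, we have $D^mG(x)(v,\dots,v)=W(t,b)$, with $t=\langle x,v\rangle$ and $2b=|x|^2-t^2$.

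We have $F_b=F_t/t=\int_0^1F_{tt}(ut,b)\,du$. Differentiating $m$ times gives
$$W_b(t,b)=\int_0^1u^m\,W_{tt}(ut,b)\,du.\tag{8.2}$$
For $t\ne0$, two integrations by parts turn this into
$$W_b-\frac{W_t}t=\frac{m(m-1)}{t^2}\int_0^1u^{m-2}\big(W(ut,b)-W(t,b)\big)\,du.\tag{8.3}$$

Let $\eta>0$. Suppose that $W-\eta b$ attains its maximum over $\{b\ge0,\ t^2+2b\le R^2\}$ at a point with $b>0$. From this point we can move in both directions along the parabola $t^2+2b=\text{const}$.

- If $t\ne0$, the first derivative along the parabola vanishes, so $W_b-W_t/t=\eta$. But the right side of (8.3) is nonpositive at a maximum, a contradiction.
- If $t=0$, decreasing $b$ shows that $W_b\ge\eta$. The second derivative along the parabola gives $W_{tt}\le W_b-\eta$. But (8.2) gives $W_{tt}=(m+1)W_b$, again a contradiction.

So the maximum is attained where $b=0$, and there $W=g^{(m)}$. Letting $\eta\to0$, and applying the result to $\pm g$, we obtain (8.1).

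By polynomial approximation, for every even $g\in C^m$ we have $G\in C^m$, and (8.1) holds. By the theorem of Banach (1938), the norm $\|\cdot\|$ of a symmetric form on a Euclidean space equals its multilinear norm. Applying (8.1) with $m=k+1$ to mollifications of $g$, we see that $D^kG$ is $a$-Lipschitz whenever $g^{(k)}$ is.

We finish with Korneichuk's device of approximating a Hölder function by a Lipschitz one. Let $g\in\Sigma(s,1;\mathbb R)$ be even, and let $\ell:=|x-y|>0$. Put $a:=\alpha\ell^{\alpha-1}$ and $b:=(1-\alpha)\ell^\alpha$, so that $u^\alpha\le au+b$ for all $u\ge0$. The function
$$t\mapsto\inf_u\{g^{(k)}(u)+a|t-u|\}+b/2$$
is $a$-Lipschitz and lies within $b/2$ of $g^{(k)}$. The same is true of its even or odd part, chosen according to the parity of $k$.

Integrating $k$ times, we can write $g=g_1+g_2$ with $g_1,g_2$ even, $g_1^{(k)}$ $a$-Lipschitz, and $\|g_2^{(k)}\|_\infty\le b/2$. We apply the Lipschitz bound to $g_1$, and (8.1) with $m=k$ to $g_2$. This gives
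$$\|D^kG(x)-D^kG(y)\|\le a\ell+b=\ell^\alpha.\qquad∎$$
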